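\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{An Elementary Convergence Proof for the Sparse Smoothing Newton Method
for Discrete Optimal Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squared smoothing Newton method of Hou, Liang and Toh solves the discrete optimal transport (OT) problem through a Huber smoothing of its KKT system. This note gives a short, self-contained proof of both of their convergence theorems. Global convergence follows from one strict inequality at one point. The superlinear rate follows from an exact identity, which expresses the residual near a solution as an explicit matrix times the error. The proof needs no uniform Taylor estimate and no result from nonsmooth analysis. Moreover, it applies to every linear program in standard form, including the Wasserstein barycenter problem with fixed supports.
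\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the discrete optimal transport (OT) problem
\begin{equation}\label{eq:ot}
\min_{X\in\R^{m\times n}}\ \langle C,X\rangle\quad\text{s.t.}\quad Xe_n=a,\ \ X^Te_m=b,\ \ X\ge0,
\end{equation}
in which $C$ is a cost matrix, $a$ and $b$ are probability vectors, and $e_m,e_n$ are all-ones vectors. Stacking the columns of $X$ turns \eqref{eq:ot} into a linear program (LP) $\min\{\langle c,x\rangle: Ax=d,\ x\ge0\}$, whose KKT conditions are
\begin{equation}\label{eq:kkt}
Ax=d,\qquad x=\max\{0,\;x+\sigma(A^Ty-c)\}.
\end{equation}
Here $\sigma>0$ is fixed and the maximum is taken entrywise.

Hou, Liang and Toh \cite{HLT} solve \eqref{eq:kkt} by a squared smoothing Newton (SqSN) method built on the Huber function, a choice that keeps the Newton systems sparse. Their main theoretical result has two parts. First, the method is well defined and every accumulation point of its iterates is a solution \cite[Theorem 1]{HLT}. Second, if all generalized Jacobians at such a point are nonsingular, then the whole sequence converges with order $1+\tau$, where $\tau\in(0,1]$ is a parameter of the method \cite[Theorem 2]{HLT}.

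The method belongs to a family introduced by Qi, Sun and Zhou \cite{QSZ}; see also \cite{HQS,SSQ} and, for the Huber function in semidefinite programming, \cite{LST}. The analyses that we know rest on two tools. The first is a line search estimate that holds uniformly over a neighborhood of points and an interval of step sizes. In \cite{QSZ} it comes from a Taylor expansion and the uniform continuity of the Jacobian. In \cite{HLT} it is proved at a single point and then used in the uniform form. The second tool is the theory of semismooth equations \cite{QS}. To apply it, one has to know that the smoothed mapping is strongly semismooth, a property that is invoked in \cite{HLT} and established for the Huber function in \cite[Proposition 1]{LST}.

This raises a question: does the Huber method for LP need either tool? We show that it does not, and prove both theorems as stated, using only calculus and linear algebra. For the global part, it is enough that a \emph{single} trial step is accepted near a given point, and this follows from continuity. For the local part, we observe that the tangent planes of the Huber function near a solution all pass \emph{exactly} through its value at the solution. The resulting identity (Lemma \ref{lem:identity}) gives both a two-sided error bound and a formula for the error after a Newton step.

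Several ingredients are borrowed. The descent computation and the induction on the smoothing parameter are those of \cite{QSZ,HLT}, and the sign argument in Lemma \ref{lem:nonsingular} is standard for monotone complementarity problems. Excluding an accumulation point by a definite decrease near it is a classical principle of Zangwill \cite{Zangwill} and Polak \cite{Polak}. Fact \ref{fact:huber} is a form of the usual representation of the Huber function as a maximum; see, e.g., \cite{Nesterov}. Finally, exact linearization is familiar for piecewise affine equations, where it yields finite termination \cite{FK,Deng}. Our observation is that this exactness survives the Huber smoothing, although the smoothed function is not piecewise affine.

The note proceeds as follows. Section \ref{sec:prelim} recalls the method, and section \ref{sec:analysis} presents the convergence analysis, with one calculation left to Appendix \ref{app:proofs}. In section \ref{sec:appl} we return to OT and barycenter problems and examine the nonsingularity assumption. Section \ref{sec:conclusions} contains closing remarks.

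\section{Preliminary}\label{sec:prelim}

Throughout, $A\in\R^{p\times N}$, $c\in\R^N$ and $d\in\R^p$ are arbitrary, and $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm. We write $w=(\epsilon;x;y)\in\R\times\R^N\times\R^p$, with the same convention for $\bar w$ and $w^k$, and set $\Omega:=\{w:\epsilon>0\}$. The Clarke generalized Jacobian $\partial H(\bar w)$ of a locally Lipschitz mapping $H$ is the convex hull of all limits of $H'(w)$ along sequences of differentiability points $w\to\bar w$. We shall use nothing about it beyond this definition.

\subsection{The Huber smoothing function}

The Huber function is given by $h(0,t):=\max\{0,t\}$ and, for $\epsilon\ne0$, by
\[
h(\epsilon,t):=\begin{cases}
t-|\epsilon|/2, & t\ge|\epsilon|,\\
t^2/(2|\epsilon|), & 0<t<|\epsilon|,\\
0, & t\le0.
\end{cases}
\]
It is continuous on $\R^2$, and its three pieces can be written as one.

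\begin{fact}\label{fact:huber}
On $\{\epsilon>0\}$ the function $h$ is continuously differentiable, and
\[
h(\epsilon,t)=vt-\tfrac12v^2\epsilon,\qquad \nabla h(\epsilon,t)=\big(-\tfrac12v^2,\;v\big),\qquad\text{where } v:=\min\{1,\max\{0,t/\epsilon\}\}.
\]
\end{fact}

Indeed, $v$ equals $1$, $t/\epsilon$ and $0$ on the three pieces, which gives both formulas on each piece. Since $v$ is continuous, the values and gradients agree where the pieces meet.

\subsection{The squared smoothing Newton method}

Fix $\sigma,\kappa_p,\kappa_c>0$. Given $w$, put $t:=x+\sigma(A^Ty-c)$, and for $w\in\Omega$ let $v_i\in[0,1]$ be the number attached to $(\epsilon,t_i)$ in Fact \ref{fact:huber}. With $h$ applied entrywise, the mapping called $\widehat{\mathcal E}$ in \cite{HLT} is
\[
H(w):=G(w)+\epsilon Kw,\qquad
G(w):=\begin{pmatrix}\epsilon\\ Ax-d\\ x-h(\epsilon,t)\end{pmatrix},\qquad
Kw:=\begin{pmatrix}0\\ \kappa_py\\ \kappa_cx\end{pmatrix}.
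\]
Its zeros are the points $(0;x;y)$ satisfying \eqref{eq:kkt}. It is continuous everywhere. By Fact \ref{fact:huber}, it is continuously differentiable on $\Omega$, and $H'$ is bounded on bounded subsets of $\Omega$.

The parameters of the method are $\epsilon^0>0$, $r,\rho\in(0,1)$, $\tau\in(0,1]$ and $\mu\in(0,1/2)$, subject to $\delta:=r\epsilon^0<1$. Set
\[
\phi(w):=\norm{H(w)}^2,\qquad \beta(w):=\delta\min\{1,\norm{H(w)}^{1+\tau}\},\qquad \gamma:=2\mu(1-\delta)\in(0,1).
\]
Thus $\beta$ is the function $\zeta\epsilon^0$ of \cite{HLT}. The search direction $\Delta(w)$ and the test for a step size $\alpha$ are
\begin{gather}
H(w)+H'(w)\Delta(w)=(\beta(w);0;0),\label{eq:newton}\\
\phi(w+\alpha\Delta(w))\le(1-\gamma\alpha)\,\phi(w).\label{eq:test}
\end{gather}

\begin{algorithm}[H]
\caption{The SqSN method of \cite{HLT}}\label{alg:sqsn}
\begin{algorithmic}[1]
\Require The parameters above and any starting point $w^0=(\epsilon^0;x^0;y^0)$.
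\For{$k=0,1,2,\dots$}
\State Stop if $H(w^k)=0$; otherwise solve \eqref{eq:newton} for $\Delta(w^k)$.
\State Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies \eqref{eq:test} at $w=w^k$.
\State Set $w^{k+1}:=w^k+\alpha_k\Delta(w^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Properties of Algorithm \ref{alg:sqsn}}\label{sec:analysis}

\subsection{Global convergence}

We begin with the solvability of \eqref{eq:newton}.

\begin{lemma}\label{lem:nonsingular}
The matrix $H'(w)$ is nonsingular for every $w\in\Omega$.
\end{lemma}

\begin{proof}
If $H'(w)(\eta;u;q)=0$, then $\eta=0$, and the other rows read
\[
Au=-\kappa_p\epsilon q,\qquad (1-v_i+\kappa_c\epsilon)\,u_i=\sigma v_i\,(A^Tq)_i\quad(1\le i\le N).
\]
So each $u_i$ is a nonnegative multiple of $(A^Tq)_i$, and $0\le\langle u,A^Tq\rangle=-\kappa_p\epsilon\norm{q}^2$. Hence $q=0$, and then $u=0$.
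\end{proof}

It follows that $\Delta(\cdot)$ is defined and continuous on $\Omega$. This continuity lets us study the line search at one point only.

\begin{lemma}\label{lem:step}
For every $\bar w\in\Omega$ there is a step $\bar\alpha\in\{1,\rho,\rho^2,\dots\}$ that satisfies \eqref{eq:test} for all $w$ near $\bar w$.
\end{lemma}

\begin{proof}
We have $0<\bar\epsilon\le\norm{H(\bar w)}$, and $\beta(\bar w)\le\delta\norm{H(\bar w)}$ because $\min\{1,s^{1+\tau}\}\le s$ for $s\ge0$. By \eqref{eq:newton},
\[
\frac{d}{d\alpha}\,\phi(\bar w+\alpha\Delta(\bar w))\Big|_{\alpha=0}
=2\bar\epsilon\beta(\bar w)-2\phi(\bar w)\le-2(1-\delta)\phi(\bar w)<-\gamma\phi(\bar w).
\]
Hence some power $\bar\alpha$ of $\rho$ satisfies \eqref{eq:test} strictly at $\bar w$. With $\alpha=\bar\alpha$ fixed, both sides of \eqref{eq:test} are continuous in $w$, so the inequality persists near $\bar w$.
\end{proof}

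Since the algorithm takes the largest acceptable trial step, we need no information on steps smaller than $\bar\alpha$. We can now prove \cite[Theorem 1]{HLT}.

\begin{theorem}\label{thm:global}
Algorithm \ref{alg:sqsn} is well defined and produces an infinite sequence $\{w^k\}\subset\Omega$ with $\epsilon^k\ge\beta(w^k)$ for all $k$. Every accumulation point $\bar w$ of this sequence satisfies $H(\bar w)=0$.
\end{theorem}

\begin{proof}
Suppose that $w^k\in\Omega$ and $\epsilon^k\ge\beta(w^k)$, as is the case for $k=0$. Then $H(w^k)\ne0$, so $\beta(w^k)>0$. By Lemmas \ref{lem:nonsingular} and \ref{lem:step}, $w^{k+1}$ exists and $\phi(w^{k+1})\le\phi(w^k)$. The first row of \eqref{eq:newton} gives
\[
\epsilon^{k+1}=(1-\alpha_k)\epsilon^k+\alpha_k\beta(w^k)\ge\beta(w^k)\ge\beta(w^{k+1}),
\]
which completes the induction.

Let $\bar w$ be an accumulation point. By continuity, $\phi(w^k)\downarrow\phi(\bar w)$ and $\bar\epsilon\ge\beta(\bar w)$. If $H(\bar w)\neq0$, then $\bar\epsilon>0$, and Lemma \ref{lem:step} gives $\alpha_k\ge\bar\alpha$ for infinitely many $k$. For these $k$ we have $\phi(w^{k+1})\le(1-\gamma\bar\alpha)\phi(w^k)$. Thus $\phi(\bar w)=0$, a contradiction.
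\end{proof}

\subsection{Superlinear convergence}

The local analysis rests on the following identity, which requires no regularity of the solution.

\begin{lemma}\label{lem:identity}
If $H(\bar w)=0$, then for all $w\in\Omega$ near $\bar w$,
\begin{equation}\label{eq:identity}
H(w)=\big(H'(w)-\epsilon K\big)(w-\bar w).
\end{equation}
\end{lemma}

\begin{proof}
Note that $\bar\epsilon=0$ and $G(\bar w)=0$, and let $\bar t$ be the value of $t$ at $\bar w$. For $w\in\Omega$ near $\bar w$, we have $v_i=1$ if $\bar t_i>0$ and $v_i=0$ if $\bar t_i<0$. So $h(0,\bar t_i)=v_i\bar t_i$ in these cases, and trivially also when $\bar t_i=0$. By Fact \ref{fact:huber},
\[
h(\epsilon,t_i)-h(0,\bar t_i)=v_i(t_i-\bar t_i)-\tfrac12v_i^2\epsilon
=\big\langle\nabla h(\epsilon,t_i),\,(\epsilon,\,t_i-\bar t_i)\big\rangle .
\]
As $t$ and the other terms of $G$ are affine in $w$, we get $G(w)=G'(w)(w-\bar w)$. The product rule now gives
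\[
H'(w)(w-\bar w)=G(w)+\epsilon Kw+\epsilon K(w-\bar w)=H(w)+\epsilon K(w-\bar w).\qedhere
\]
\end{proof}

Substituting \eqref{eq:identity} into \eqref{eq:newton}, we obtain the error after a full step:
\begin{equation}\label{eq:error}
H'(w)\big(w+\Delta(w)-\bar w\big)=(\beta(w);0;0)+\epsilon K(w-\bar w).
\end{equation}
The two terms on the right are $O(\norm{w-\bar w}^{1+\tau})$ and $O(\norm{w-\bar w}^2)$. This is the source of the rate in \cite[Theorem 2]{HLT}, which we state next.

\begin{theorem}\label{thm:rate}
Let $\bar w$ be an accumulation point of the sequence $\{w^k\}$ produced by Algorithm \ref{alg:sqsn}. If all matrices in $\partial H(\bar w)$ are nonsingular, then $w^k\to\bar w$ and
\[
\norm{w^{k+1}-\bar w}=O\big(\norm{w^k-\bar w}^{1+\tau}\big).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\section{Application to OT and Wasserstein Barycenter Problems}\label{sec:appl}

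Since $A$ was arbitrary, both theorems apply to \eqref{eq:ot} and to the Wasserstein barycenter LP of \cite[Section 4]{HLT}, with or without their redundant constraints.

This freedom matters, because the assumption of Theorem \ref{thm:rate} forces $A$ to have full row rank. Indeed, if $A^Tq=0$ and $q\ne0$, then $H'(w)(0;0;q)=(0;\kappa_p\epsilon q;0)$ on $\Omega$, so every limit of $H'(w)$ as $w\to\bar w$ in $\Omega$ is singular. When all $m+n$ equations of \eqref{eq:ot} are kept, $q=(e_m;-e_n)$ is such a vector. For OT, therefore, Theorem \ref{thm:rate} has content only after a redundant equation is removed, as is done in the experiments of \cite{HLT}.

The assumption does hold at a nondegenerate solution, that is, when there is a basis $B$ with $\bar x_i>0$ for $i\in B$ and $(c-A^T\bar y)_i>0$ for $i\notin B$. Near such a point, $h(\epsilon,t_i)$ equals $t_i-|\epsilon|/2$ for $i\in B$ and vanishes for $i\notin B$. A null vector $(\eta;u;q)$ of a matrix in $\partial H(\bar w)$ then satisfies $\eta=0$, $Au=0$, $u_i=0$ for $i\notin B$, and $A_B^Tq=0$. Since the basis matrix $A_B$ is invertible, this vector is zero.

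\section{Conclusions}\label{sec:conclusions}

We have proved the global and superlinear convergence theorems of Hou, Liang and Toh by elementary means. The continuity of one trial step replaces the uniform line search estimate, and the identity \eqref{eq:identity} replaces semismoothness theory. The identity uses the entrywise form of the projection onto the nonnegative orthant, so our local argument does not cover the semidefinite programs of \cite{LST}. On the other hand, it remains valid at degenerate solutions, and may help to explain the fast convergence that \cite{HLT} reports in practice.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Theorem \ref{thm:global}, $H(\bar w)=0$. As $w\to\bar w$ in $\Omega$, the matrices $H'(w)$ and $H'(w)-\epsilon K$ stay bounded and have the same limit points. These lie in $\partial H(\bar w)$ by definition, so none is singular. Hence there are $L\ge1$ and $R\in(0,1]$ such that, on
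\[
U:=\{w\in\Omega:\norm{w-\bar w}<R\},
\]
the identity \eqref{eq:identity} holds and the singular values of both matrices lie in $[1/L,L]$.

For $w\in U$, put $s:=\norm{w-\bar w}$ and $w^+:=w+\Delta(w)$. Since $\epsilon\le s\le1$, \eqref{eq:identity} and \eqref{eq:error} give, in turn,
\begin{gather}
s/L\le\norm{H(w)}\le Ls,\label{eq:twosided}\\
\norm{w^+-\bar w}\le L\big((Ls)^{1+\tau}+\norm{K}s^2\big)\le Ms^{1+\tau},\qquad M:=L^3+L\norm{K}.\label{eq:rate}
\end{gather}
Decrease $R$ so that $MR^\tau\le(1-\gamma)/L^2$. Then $\norm{w^+-\bar w}\le(1-\gamma)s/L^2$. As the first entry of $w^+$ is $\beta(w)>0$, we have $w^+\in U$. Applying \eqref{eq:twosided} at $w^+$ and at $w$ yields
\[
\norm{H(w^+)}\le(1-\gamma)s/L\le(1-\gamma)\norm{H(w)},
\]
so $\alpha=1$ satisfies \eqref{eq:test}.

Thus, from any $w\in U$, the algorithm moves to $w^+\in U$ and multiplies the distance to $\bar w$ by at most $1-\gamma$. Some iterate lies in $U$, since $\bar w$ is an accumulation point. Therefore $w^k\to\bar w$, and \eqref{eq:rate} is the asserted rate.
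\end{proof}

\end{document}
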